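# FORWARD DIFFERENCES SUFFICE: ZEROTH-ORDER SADDLE AVOIDANCE WITHOUT EXCITATION, AND ITS EXACT THRESHOLD

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

ZO-AdaNesterov combines forward differences, AdaGrad-type stepsizes and Nesterov momentum. It is known to avoid compact strict saddle manifolds of $C^3$ objectives when the oracle is bounded and its noise uniformly excites every direction. We remove both conditions on the oracle. With smooth samples of bounded gradient variance, the method almost surely does not converge to a strict saddle, from every initial point and for every choice of its parameters. The objective need only be $C^2$ near the saddle, and the result extends to compact sets of saddles. We also determine exactly which decreasing smoothing radii $\mu_n\to0$ give this guarantee: it holds if and only if $\sum_n\mu_n^\kappa=\infty$ for every $\kappa<1$. For faster schedules, and for central differences, a two-term finite sum traps the method with probability arbitrarily close to one. Finally, for stepsize exponents below one, bounded trajectories are approximately second-order stationary at all but a polynomially small fraction of iterations.

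## 1 INTRODUCTION

Zeroth-order methods replace gradients by differences of function values along random directions. They are usually run with momentum and adaptive stepsizes. On nonconvex problems, one would like to know that such a method does not settle at a saddle point.

Anonymous (2027), cited below as [A], introduced ZO-AdaNesterov and proved such a guarantee. Theorem 3.8 of [A] says that the iterates almost surely do not converge to a compact strict saddle manifold. That theorem has three restrictions. First, the estimation noise must have a component of fixed size in every direction, however small the smoothing radius. This excludes every noiseless problem with a critical point, and every problem whose sample gradients all vanish at a common point. Second, the samples must be uniformly Lipschitz, whereas the complexity bounds of [A] need only bounded variance. Third, the saddles must form a smooth manifold with spectral gaps, near which the objective is $C^3$.

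The first restriction is the most serious. Excitation pushes the iterate off the saddle, and it also forces the adaptive stepsizes to decay at a known rate. Without it, they may decay irregularly or stay large forever. With large steps, sampling noise can make a saddle attracting (Ziyin et al., 2022). This leads to the following **question**:

*Do the finite differences alone make ZO-AdaNesterov avoid strict saddles, and if so, for which smoothing schedules?*

### 1.1 Summary of Our Contributions

1. **Avoidance without excitation.** Theorem 3.1 proves saddle avoidance for the unchanged algorithm, under the oracle assumptions that [A] uses for its complexity bounds. It contains Theorem 3.8 of [A].
2. **Second-order stationarity at almost all iterations.** Theorem 3.3 bounds the number of iterations at which a bounded trajectory has a large gradient or significant negative curvature. It assumes nothing about the structure of the critical set.
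3. **The exact threshold.** Theorem 3.4 shows that our condition on the smoothing radii is necessary. For $\mu_n=\mu_1n^{-\beta}$ with $\beta>0$, avoidance is guaranteed exactly when $\beta\le1$. The schedule of [A] lies on this boundary.

| Result | No excitation | Unbounded oracle | Every start | Adaptive steps and momentum | Local regularity | Limits excluded |
|---|---|---|---|---|---|---|
| [A], Theorem 3.8 | ✗ | ✗ | ✔ | ✔ | $C^3$ | compact manifolds with spectral gaps |
| Qiu et al. (2026), for SGD | ✔ | ✔ | ✗ | ✗ | $C^2$ | all strict saddle points |
| **This paper** | ✔ | ✔ | ✔ | ✔ | $C^2$ | all strict saddle points and compact sets of them |

Table 1: Almost sure saddle avoidance. At the single endpoint $\epsilon=\frac12$ of the stepsize rule, our statement about sets keeps the gap condition on negative eigenvalues.

### 1.2 Related work

**Avoidance through excitation.** This approach goes back to Pemantle (1990). Mertikopoulos et al. (2020) and Liu & Yuan (2024) treat saddle manifolds for SGD and momentum methods. Barakat et al. (2021) and Gadat & Gavra (2022) treat adaptive methods. Like [A], these works assume a lower bound on the noise.

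**Avoidance through initialization.** Deterministic methods avoid strict saddles from almost every start (Lee et al., 2019; Antonakopoulos et al., 2022; Muşat & Boumal, 2026). The closest stochastic result is that of Qiu et al. (2026), who remove excitation by a pathwise Lyapunov–Perron argument. They need an initial point with a density, prescribed vanishing stepsizes and invertible update maps. Their theory covers mirror descent, proximal methods and reshuffling, which we do not consider.

**Zeroth-order methods.** Vlatakis-Gkaragkounis et al. (2019) and Ren et al. (2023) obtain second-order guarantees from random starts or injected perturbations. Mondal et al. (2022) apply Pemantle's theorem to a smoothed-functional estimator. Song et al. (2026, Appendix B.1) observe that, on quadratics, forward differences contain an additive term of order $\mu$ that central differences lack. That term drives our proof.

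**Borrowed ideas.** Comparing two runs that differ along an unstable direction is the coupling idea of Jin et al. (2017). Ziyin et al. (2022) showed that multiplicative noise can attract SGD and AMSGrad to a local maximum. Our counterexample uses their mechanism, with a rare large sample as in Reddi et al. (2018). Our use of fractional moments is inspired by Kesten (1973). The auxiliary sequence $z_n$ below is the one used in [A].

## 2 SETUP AND ALGORITHMS

### 2.1 Setup

We minimize $f(x)=\mathbb E_\xi[F(x,\xi)]$ over $\mathbb R^d$, where $d\ge1$ and $\inf f>-\infty$.

**Assumption 1.** For every $\xi$, the map $\nabla F(\cdot,\xi)$ is $M$-Lipschitz.

**Assumption 2.** $\mathbb E_\xi\|\nabla F(x,\xi)-\nabla f(x)\|^2\le\sigma^2$ for all $x$.

A *strict saddle* is a critical point $x^*$ such that $f$ is $C^2$ near $x^*$ and $\lambda_{\min}(\nabla^2f(x^*))<0$. A compact set $\mathcal S$ of strict saddles is *gapped* if the negative eigenvalues of $\nabla^2f(x)$, $x\in\mathcal S$, are bounded away from zero. Single points are gapped, and so are the strict saddle manifolds of [A]. The *interpolation set*
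$$\mathcal I=\{x:\nabla F(x,\xi)=0\text{ almost surely}\}$$
is a closed, possibly empty, set of critical points.

### 2.2 Algorithms

The *parameters* are $x_1\in\mathbb R^d$, $a,b>0$, a batch size $m\ge1$, $\theta\in[0,1)$ and $\epsilon\in[0,\frac12]$. Put $p=\frac12+\epsilon$ and $w_0=w_1=x_1$. Iteration $n$ draws directions $u_{i,n}$ uniformly from the unit sphere and samples $\xi_{i,n}$, all independent. It then computes
$$g_n=\frac d{m\mu_n}\sum_{i=1}^m\big(F(x_n+\mu_nu_{i,n},\xi_{i,n})-F(x_n,\xi_{i,n})\big)u_{i,n},\tag{1}$$
$$s_n=b+\sum_{i<n}\|g_i\|^2,\qquad \eta_n=as_n^{-p},$$
$$w_{n+1}=x_n-\eta_ng_n,\qquad x_{n+1}=w_{n+1}+\theta(w_{n+1}-w_n).$$

We write $\eta_\infty=\lim_n\eta_n$. The symbols $\mathbb E_n$ and $\mathbb P_n$ condition on everything drawn before iteration $n$.

**Radius Statement.** Throughout, $(\mu_n)$ is deterministic, positive, nonincreasing and tends to zero. The decisive condition is
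$$\sum_{n\ge1}\mu_n^\kappa=\infty\quad\text{for every }\kappa\in(0,1).\tag{R}$$
The choice $\mu_n=\mu_1/n$ of [A] satisfies (R).

## 3 MAIN RESULTS

**Technical Statement.** The proofs use no invariant manifolds. They have three parts.

- **Reflecting one direction.** Replacing $u_{1,n}$ by $-u_{1,n}$ gives a second run with the same law. Near a strict saddle, with probability bounded below, the two estimators differ by order $\mu_n$ along negative curvature. If this difference grows enough, one of the runs leaves the saddle.
- **Two growth estimates.** If the stepsizes stay large, the difference may typically shrink. We show that a moment of some order $\kappa<1$ still grows, which gives an escape probability of order $\mu_n^\kappa$. If the stepsizes are small, a cone argument gives a much larger probability. Both estimates allow the two runs to have different stepsizes.
- **Counting escapes.** An energy inequality allows only $\mathcal O(\log^2N)$ quick escapes in $N$ iterations, in expectation. Hence there cannot have been many attempts, and little time is spent near saddles.

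### 3.1 Almost Sure Saddle Avoidance

The following theorem is proved in Appendix E.

**Theorem 3.1.** *Suppose that Assumptions 1 and 2 and condition (R) hold. Fix any parameters.*

*(i) Almost surely, $(w_n)$ does not converge to a strict saddle.*

*(ii) Let $\mathcal S$ be any nonempty compact set of strict saddles. If $\epsilon=\frac12$, assume that $\mathcal S$ is gapped. Then there is a deterministic $r>0$ such that*
$$\limsup_{n\to\infty}\operatorname{dist}(w_n,\mathcal S)\ge r\quad\text{almost surely.}$$

**Remark 3.2.** Uniformly Lipschitz samples satisfy Assumption 2, so (ii) implies Theorem 3.8 of [A]. The oracle may be noiseless, and $x_1$ may itself be a saddle.

### 3.2 Second-Order Stationarity at Almost All Iterations

Nonconvergence still allows a trajectory to spend most of its time near saddles. The next theorem, also proved in Appendix E, excludes this.

**Theorem 3.3.** *Suppose that Assumptions 1 and 2 hold, $f\in C^2(\mathbb R^d)$, and $\inf_nn\mu_n>0$. Fix any parameters with $\epsilon<\frac12$. Almost surely on the event that $(w_n)$ is bounded, for every $\delta>0$ there is a random $\gamma<1$ such that*
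$$\#\big\{n\le N:\ \|\nabla f(w_n)\|\ge\delta\ \text{ or }\ \lambda_{\min}(\nabla^2f(w_n))\le-\delta\big\}=\mathcal O(N^\gamma).$$
*If also $\eta_\infty=0$, every $\gamma>\frac12+\epsilon$ works.*

### 3.3 Necessity of the Radius Condition

The converse is proved in Appendix F.

**Theorem 3.4.** *Suppose that (R) fails. Fix any dimension, any parameters and any $\delta>0$. There is a problem with $\xi\in\{0,1\}$ and smooth, compactly supported $F(\cdot,0)$ and $F(\cdot,1)$, such that $0$ is a strict saddle with invertible Hessian and*
$$\mathbb P(w_n\to0)\ge1-\delta.$$
*If (1) is replaced by central differences, the same holds for every schedule $(\mu_n)$.*

Theorems 3.1 and 3.4 together give the exact threshold.

**Corollary 3.5.** *Fix the dimension and the parameters. The method almost surely avoids convergence to strict saddles on every problem satisfying Assumptions 1 and 2 if and only if (R) holds.*

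## 4 CONCLUSION

Forward differences make ZO-AdaNesterov avoid strict saddles exactly when the smoothing radii satisfy (R). Neither excitation nor a bounded oracle is needed. The results are asymptotic: we do not track the dependence of constants on $d$, and we leave the complexity bounds of [A] unchanged. We do not know whether the gap condition in Theorem 3.1(ii) can be removed at $\epsilon=\frac12$.

## REFERENCES

[A] Anonymous. Adaptive stepsizes meet momentum: An improved zeroth-order method. Submission to ICLR, 2027.

K. Antonakopoulos, P. Mertikopoulos, G. Piliouras, X. Wang. AdaGrad avoids saddle points. *ICML*, 2022.

A. Barakat, P. Bianchi, W. Hachem, S. Schechtman. Stochastic optimization with momentum: Convergence, fluctuations, and traps avoidance. *Electron. J. Stat.*, 2021.

A. Flaxman, A. Kalai, H. B. McMahan. Online convex optimization in the bandit setting: Gradient descent without a gradient. *SODA*, 2005.

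S. Gadat, I. Gavra. Asymptotic study of stochastic adaptive algorithms in non-convex landscape. *JMLR*, 2022.

C. Jin, R. Ge, P. Netrapalli, S. Kakade, M. Jordan. How to escape saddle points efficiently. *ICML*, 2017.

H. Kesten. Random difference equations and renewal theory for products of random matrices. *Acta Math.*, 1973.

J. Lee, I. Panageas, G. Piliouras, M. Simchowitz, M. Jordan, B. Recht. First-order methods almost always avoid strict saddle points. *Math. Program.*, 2019.

J. Liu, Y. Yuan. Almost sure convergence rates analysis and saddle avoidance of stochastic gradient methods. *JMLR*, 2024.

P. Mertikopoulos, N. Hallak, A. Kavis, V. Cevher. On the almost sure convergence of stochastic gradient descent in non-convex problems. *NeurIPS*, 2020.

A. Mondal, Prashanth L. A., S. Bhatnagar. A gradient smoothed functional algorithm with truncated Cauchy random perturbations for stochastic optimization. arXiv:2208.00290, 2022.

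A.-A. Muşat, N. Boumal. A non-autonomous center-stable set theorem for saddle avoidance in optimization. arXiv:2603.02782, 2026.

R. Pemantle. Nonconvergence to unstable points in urn models and stochastic approximations. *Ann. Probab.*, 1990.

J. Qiu, B. Ma, A. Milzarek, J. Zhang. Stochastic saddle avoidance beyond unit excitation and smoothness: A pathwise Lyapunov–Perron framework. arXiv:2608.03001, 2026.

S. Reddi, S. Kale, S. Kumar. On the convergence of Adam and beyond. *ICLR*, 2018.

Z. Ren, Y. Tang, N. Li. Escaping saddle points in zeroth-order optimization: The power of two-point estimators. *ICML*, 2023.

M. Song, L. Zhang, B. Li, N. He, M. Muehlebach, S. Oh. Zeroth-order optimization at the edge of stability. arXiv:2604.14669, 2026.

E.-V. Vlatakis-Gkaragkounis, L. Flokas, G. Piliouras. Efficiently avoiding saddle points with zero order methods: No gradients required. *NeurIPS*, 2019.

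L. Ziyin, B. Li, J. Simon, M. Ueda. SGD with a constant large learning rate can converge to local maxima. *ICLR*, 2022. arXiv:2107.11774.

# APPENDIX

Assumptions 1 and 2 are in force in Appendices A–E.

## A Basic Properties of the Iterates

Put $q=1-\theta$, $v_n=w_n-w_{n-1}$ and $z_n=w_n+\theta v_n/q$. The updates give
$$v_{n+1}=\theta v_n-\eta_ng_n,\qquad z_{n+1}=z_n-\frac{\eta_n}qg_n,\qquad x_n=w_n+\theta v_n=z_n-\frac{\theta^2}qv_n.\tag{2}$$

Let $f_\mu(x)$ be the average of $f$ over the ball of radius $\mu$ about $x$. Both $f$ and $f_\mu$ are $M$-smooth. The standard smoothing identity (Flaxman et al., 2005; [A], Lemmas D.4 and D.14) gives
$$h_n:=\mathbb E_ng_n=\nabla f_{\mu_n}(x_n),\qquad\|h_n-\nabla f(x_n)\|\le M\mu_n.\tag{3}$$

Define $Z_n(x)=\frac dm\sum_i\langle\nabla F(x,\xi_{i,n}),u_{i,n}\rangle u_{i,n}$. These maps are i.i.d. and $dM$-Lipschitz, and
$$\|g_n-Z_n(x_n)\|\le\tfrac12dM\mu_n,\qquad \tfrac dm\mathbb E\|\nabla F(x,\xi)\|^2\le\mathbb E\|Z_n(x)\|^2\le d(\|\nabla f(x)\|^2+\sigma^2).\tag{4}$$
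Call the problem *bounded* if $Z_1(0)$ is essentially bounded, and *unbounded* otherwise. Let $\mathcal B=\{\sup_n\|w_n\|<\infty\}$.

**Lemma A.1.** *Almost surely on $\mathcal B$:*

*(a) $\inf_nn^p\eta_n>0$, and in particular $\sum_n\eta_n=\infty$;*

*(b) if the problem is unbounded, then $\inf_ns_n/n>0$;*

*(c) $v_n\to0$;*

*(d) if $\eta_\infty>0$, every accumulation point of $(w_n)$ lies in $\mathcal I$.*

*Proof.* On $\mathcal B$, (4) gives a random integer $K$ with $\|g_n-Z_n(0)\|\le K$ for all $n$. The strong law gives $s_n=\mathcal O(n)$, which proves (a). In the unbounded case, almost surely $\{n:\|Z_n(0)\|\ge k+1\}$ has positive density for every integer $k$. Taking $k=K$ proves (b).

For (c), by (2) it suffices to show $\eta_ng_n\to0$. If $s_n$ is bounded, then $g_n\to0$. If $s_n\to\infty$ and the problem is bounded, then $g_n$ is bounded and $\eta_n\to0$. If the problem is unbounded, then $\eta_n=\mathcal O(n^{-1/2})$ by (b). Also $\|Z_n(0)\|=o(\sqrt n)$, because these variables are i.i.d. and square integrable.

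For (d), we have $\sum_n\|g_n\|^2<\infty$. The conditional Borel–Cantelli lemma for bounded nonnegative variables gives $\sum_n\mathbb E_n\min\{1,\|g_n\|^2\}<\infty$. By (4), the Lipschitz function $x\mapsto\mathbb E\min\{1,\|Z_1(x)\|\}$ therefore tends to zero along $(x_n)$. Its zero set is $\mathcal I$, again by (4). Finally, $x_n-w_n\to0$ by (c). □

For an integer $R\ge1$, let $\zeta_R$ be the first $n$ with $\|w_n\|>R$ or, in the unbounded case, $s_n<n/R$. Almost surely on $\mathcal B$, some $\zeta_R$ is infinite.

**Lemma A.2.** *For $N\ge2$,*
$$\mathbb E\sum_{n\le N,\ n<\zeta_R}\big(\eta_n^2\|g_n\|^2+\eta_n\|h_n\|^2\big)\le C_R\log N.$$

*Proof.* All sums below run over $n\le N$ with $n<\zeta_R$. For these indices $\|x_n\|\le3R$.

In the unbounded case, $\eta_n^2\mathbb E_n\|g_n\|^2\le C/n$. In the bounded case, $\|g_n\|\le C$, so
$$\eta_n^2\|g_n\|^2\le C\|g_n\|^2/s_n\le C\log(s_{n+1}/s_n),\qquad s_{n+1}\le b+Cn.$$
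This bounds the first sum in both cases.

Smoothness, (2) and (3) give
$$\mathbb E_nf_{\mu_n}(z_{n+1})\le f_{\mu_n}(z_n)-\frac{\eta_n}{2q}\|h_n\|^2+C\|v_n\|^2+C\eta_n^2\mathbb E_n\|g_n\|^2.$$
For $s$ uniform in the unit ball, $|\partial_\mu f_\mu(x)|=|\mathbb E\langle\nabla f(x+\mu s)-\nabla f(x),s\rangle|\le M\mu$. Thus all changes of radius together cost at most $M\mu_1^2$. Unrolling (2) gives $\sum\|v_n\|^2\le q^{-2}\sum\eta_n^2\|g_n\|^2$. Summing the descent inequality and using $f_\mu\ge\inf f$ bounds the second sum. □

## B The Reflection Coupling

Fix $n$. The *reflected run*, marked by primes, uses the same draws as the original except that $u_{1,n}$ is replaced by $-u_{1,n}$. The two runs have the same law under $\mathbb P_n$. Write $\Delta$ for original minus reflected. For $j\ge n$ put
$$J_j=\eta_jg_j-\eta_j'g_j',\qquad y_j=\sum_{i=n}^{j-1}\frac{\big|\|g_i\|^2-\|g_i'\|^2\big|}{s_i},\qquad D_j=\|\Delta z_j\|+\|\Delta v_j\|+y_j.$$
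By (2), $\|\Delta x_j\|$ and $\|\Delta w_j\|$ are at most $D_j/q$, and
$$\Delta z_{j+1}=\Delta z_j-J_j/q,\qquad\Delta v_{j+1}=\theta\Delta v_j-J_j,\qquad\Delta w_{j+1}=\Delta x_j-J_j.\tag{5}$$
In particular,
$$\Delta w_{n+1}=\Delta v_{n+1}=q\Delta z_{n+1}=-\eta_n\Delta g_n.\tag{6}$$

**Lemma B.1.** *For $j\ge n$,*
$$J_j=\eta_j\Delta g_j+(\eta_j-\eta_j')g_j',\qquad y_{j+1}-y_j\le C\eta_j\|\Delta g_j\|(\|g_j\|+\|g_j'\|).$$
*If $y_j\le1$, then $|\eta_j-\eta_j'|\le2\eta_jy_j$, and hence $\eta_j'\le3\eta_j$.*

*For $j>n$, $\|\Delta g_j\|\le dM\|\Delta x_j\|$. If also $\|\nabla^2f-H\|\le\delta$ within distance $\mu_j$ of the segment $[x_j,x_j']$, then $\|\mathbb E_j\Delta g_j-H\Delta x_j\|\le\delta\|\Delta x_j\|$.*

*Proof.* The identity is immediate. The bound on $y_{j+1}-y_j$ uses $1/s_j\le\eta_j/(ab^{1-p})$.

For $G,G'\ge0$,
$$\Big|\log\frac{s+G}{s'+G'}\Big|\le\Big|\log\frac s{s'}\Big|+\frac{|G-G'|}s.$$
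By induction $|\log(s_j/s_j')|\le y_j$. This gives the stepsize bound, since $p\le1$.

For $j>n$ the runs share their draws. Hence $\Delta g_j$ is an average of $m$ conditionally i.i.d. vectors $d\varphi u$, where
$$\varphi=\int_0^1\langle\nabla F(x_j+t\mu_ju,\xi)-\nabla F(x_j'+t\mu_ju,\xi),u\rangle\,dt,\qquad|\varphi|\le M\|\Delta x_j\|.\tag{7}$$
Finally, by (3), $\mathbb E_j\Delta g_j$ is an average of Hessians over the stated region, applied to $\Delta x_j$. □

**Lemma B.2** (Initial separation). *Always $\|\Delta g_n\|\le dM\mu_n$. Let $H$ be symmetric with $\|H\|\le M$, and let $e$ be a unit eigenvector with eigenvalue at most $-\lambda<0$. Suppose that $\|\nabla^2f-H\|\le\lambda/4$ within distance $\mu_n$ of $x_n$. Then, with $\mathbb P_n$-probability at least $c_0=c_0(d,\lambda,M)>0$,*
$$\|\Delta g_n\|\ge\frac{d\lambda\mu_n}{4m}\qquad\text{and}\qquad|\langle e,\Delta g_n\rangle|\ge\tfrac78\|\Delta g_n\|.$$

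*Proof.* Write $u=u_{1,n}$ and $\xi=\xi_{1,n}$. Then $\Delta g_n=\frac dm\mu_n\psi u$, where
$$\psi=\mu_n^{-2}\big(F(x_n+\mu_nu,\xi)+F(x_n-\mu_nu,\xi)-2F(x_n,\xi)\big),\qquad|\psi|\le M.$$
Consider the cap $\|u-e\|\le\lambda/(8M)$, which has positive probability. On it, $\langle u,e\rangle\ge\frac78$ and $u^\top Hu\le-\frac34\lambda$. Therefore
$$\mathbb E_\xi\psi=\int_{-1}^1(1-|t|)\,u^\top\nabla^2f(x_n+t\mu_nu)u\,dt\le-\lambda/2.$$
Since $|\psi|\le M$, this forces $\mathbb P_\xi(|\psi|\ge\lambda/4)\ge\lambda/(4M)$. □

**Lemma B.3** (One direction controls the difference). *For every $t>0$ there is $C_t$ such that, for all $j>n$ and every unit vector $e$,*
$$\mathbb E_j\|\Delta g_j\|\le t\|\Delta x_j\|+C_t\,\mathbb E_j|\langle e,\Delta g_j\rangle|.$$

*Proof.* Choose $\beta>0$ with $dM\,\mathbb P(|\langle u,e\rangle|<\beta)\le t$. Let $X=d\varphi\langle u,e\rangle$, with $\varphi$ from (7). Splitting according to whether $|\langle u,e\rangle|<\beta$ gives
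$$\mathbb E_j\|\Delta g_j\|\le d\,\mathbb E_j|\varphi|\le t\|\Delta x_j\|+\mathbb E_j|X|/\beta.$$
Now $\bar X=\langle e,\Delta g_j\rangle$ is the average of $m$ independent copies of $X$. Conditioning $m\bar X$ on the first copy gives $X+(m-1)\mathbb E_j\bar X$. Hence $\mathbb E_j|X|\le2m\,\mathbb E_j|\bar X|$. □

## C Escape Estimates

Fix a compact set $\mathcal S$, a radius $r\in(0,1)$ and intervals $\mathcal W_j$. A run is *confined* at time $j$ if
$$\operatorname{dist}(w_j,\mathcal S)\le r,\qquad\|v_j\|\le r,\qquad\eta_j\in\mathcal W_j.$$
Let $\mathrm{Esc}_n(t)$ be the event that the run is not confined at some $j>n$ with $\sum_{i=n}^{j-1}\eta_i\le t$. Let $\mathrm{Esc}_n'(t)$ be the same event for the reflected run. Equality in law gives
$$\mathbb P_n(\mathrm{Esc}_n(t))\ge\tfrac12\,\mathbb P_n\big(\mathrm{Esc}_n(t)\cup\mathrm{Esc}_n'(t)\big).\tag{8}$$

Call a pair $(n,N)$ *eligible* if $N$ exceeds a deterministic threshold, $\mu_N\ge N^{-2}$, $n\le N$ and $\mu_n\le r$.

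In the next two proofs, $r$ is chosen last. The constants $c,C$ and those in $\mathcal O(\cdot)$ do not depend on $r$, $n$, $N$ or the sample path. The notation $o(X)$ means a quantity of norm at most $\omega(r)X$, with $\omega$ deterministic and $\omega(r)\to0$ as $r\to0$.

### C.1 Stepsizes Bounded Below

**Lemma C.1.** *Let $\mathcal S=\{x^*\}$ for a strict saddle $x^*\in\mathcal I$. Let $\underline\eta>0$ and $\mathcal W_j=[\underline\eta,\infty)$. There are $r,c,C_*>0$ and $\kappa\in(0,1)$ such that, for eligible $(n,N)$, if the run is confined at $n$, then*
$$\mathbb P_n(\mathrm{Esc}_n(C_*\log N))\ge c\mu_N^\kappa.$$

*Proof.* Let $H=\nabla^2f(x^*)$ and $He=-\lambda e$, with $\|e\|=1$ and $\lambda>0$. Put $\nu=\lambda\underline\eta/4$. Let $\rho_j$ be the larger root of
$$\rho^2-(1+\lambda\eta_j)\big((1+\theta)\rho-\theta\big)=0.$$
The polynomial is nonpositive at $1+\lambda\eta_j$, so $\rho_j\ge1+\lambda\eta_j$. The root is continuous in $\eta_j\in[0,\eta_1]$. Define
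$$\ell_j=\langle e,\Delta x_j-\theta\Delta w_j/\rho_j\rangle,\qquad A_j=|\langle e,\Delta w_j\rangle|.$$
Since $x_{j+1}=(1+\theta)w_{j+1}-\theta w_j$,
$$\ell_{j+1}=\Big(1+\theta-\frac\theta{\rho_{j+1}}\Big)\langle e,\Delta w_{j+1}\rangle-\theta\langle e,\Delta w_j\rangle,\qquad A_{j+1}\le|\ell_{j+1}|+\theta A_j.\tag{9}$$

**Step 1: growth in mean.** Suppose that $j>n$, both runs are confined at $j$, and $D_j\le1$. Since $Z_j(x^*)=0$, (4) gives $\|g_j\|,\|g_j'\|\le3dMr$. Hence $\rho_{j+1}=\rho_j+o(1)$. Lemma B.1 and (5) give
$$J_j=\eta_j\Delta g_j+o(D_j),\qquad D_{j+1}\le D_j+\frac{2\eta_1}q\|\Delta g_j\|+o(D_j)\le CD_j.\tag{10}$$
They also give $\mathbb E_j\langle e,\Delta w_{j+1}\rangle=(1+\lambda\eta_j)\langle e,\Delta x_j\rangle+o(D_j)$. By (9) and the equation for $\rho_j$, we get $\mathbb E_j\ell_{j+1}=\rho_j\ell_j+o(D_j)$. Thus
$$\mathbb E_j|\ell_{j+1}|\ge(1+4\nu)|\ell_j|-o(D_j).\tag{11}$$

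Next, (5), (9) and (10) imply
$$\underline\eta\,|\langle e,\Delta g_j\rangle|\le|\langle e,\Delta x_j\rangle|+A_{j+1}+o(D_j)\le|\ell_j|+|\ell_{j+1}|+2A_j+o(D_j).$$
Insert this into Lemma B.3 with $t=\nu q^2/(2\eta_1)$, and use (10) and (11). For a constant $K$ independent of $r$,
$$\mathbb E_jD_{j+1}\le(1+\nu)D_j+K\big(\mathbb E_j|\ell_{j+1}|+A_j\big)+o(D_j).$$
Put $V_j=D_j+KA_j/q$. By (9) and $K+\theta K/q=K/q$,
$$\mathbb E_jV_{j+1}\le(1+\nu)V_j+(2K/q)\,\mathbb E_j|\ell_{j+1}|+o(D_j).$$

Choose $\gamma>0$ with $(1-2\gamma K/q)(1+4\nu)\ge1+2\nu$ and $\gamma(3+K)/q\le\frac14$. Let $\Psi_j=|\ell_j|-\gamma V_j$. For small $r$, the last display and (11) give
$$\mathbb E_j\Psi_{j+1}\ge(1+2\nu)\Psi_j+\tfrac12\gamma\nu D_j.\tag{12}$$

**Step 2: a fractional moment.** Put $\Phi_j=\Psi_jD_j^{\kappa-1}$, with $\Phi_j=0$ if $D_j=0$. We have $|\Psi_j|\le CD_j$ at all times. In the setting of Step 1 with $D_j>0$, (10) therefore gives
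$$|\Phi_{j+1}-\Psi_{j+1}D_j^{\kappa-1}|\le CD_j^\kappa\sup_{0\le t\le C}|t^\kappa-t|.$$
Fix $\kappa<1$ so close to one that the right side is at most $\frac12\gamma\nu D_j^\kappa$. Then (12) gives
$$\mathbb E_j\Phi_{j+1}\ge(1+2\nu)\Phi_j.\tag{13}$$

**Step 3: stopping.** By (6) and Lemma B.1, $D_{n+1}\le3\|\Delta w_{n+1}\|/q=\mathcal O(r)$. On the event of Lemma B.2, (9) gives $|\ell_{n+1}|\ge\frac78\|\Delta w_{n+1}\|$. On that event, $\Psi_{n+1}\ge\frac12\|\Delta w_{n+1}\|$ and $\|\Delta w_{n+1}\|\ge c\mu_n$. Consequently $\mathbb E_n\Phi_{n+1}^+\ge c\mu_n^\kappa$.

Let $\tau$ be the first $j>n$ at which $\Psi_j\le0$ or some run is not confined. For $n<j<\tau$ we have $0<\gamma D_j<|\ell_j|\le6r$. So $D_j\le1$ for small $r$, and (13) applies. By (10), $\Phi_j^+\le C$ for all $j\le\tau$.

The process $(1+2\nu)^{-(j\wedge\tau-n-1)}\Phi_{j\wedge\tau}^+$ is a submartingale. Hence, for every integer $L\ge1$,
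$$c\mu_n^\kappa\le C\,\mathbb P_n(\tau\le n+1+L,\ \Psi_\tau>0)+C(1+2\nu)^{-L}.$$
Take $L=\lceil3\log N/\log(1+2\nu)\rceil$. Since $\mu_n^\kappa\ge\mu_N^\kappa\ge N^{-2}$, the last term can be absorbed for large $N$. If $\Psi_\tau>0$, some run is not confined at $\tau$. Both runs have stepsizes at most $\eta_1$, so (8) completes the proof. □

### C.2 Small Stepsizes

**Lemma C.2.** *Let $\mathcal S$ be a gapped compact set of strict saddles. There are $r,c,C_*,C_\dagger>0$ with the following property. Let $0<\bar\eta\le\min\{r,1/(2C_\dagger)\}$ and $\mathcal W_j=[j^{-2},\bar\eta]$. For eligible $(n,N)$, if the run is confined at $n$, then*
$$\mathbb P_n(\mathrm{Esc}_n(C_*\log N))\ge cN^{-C_\dagger\eta_n}.$$

*Proof.* Let the negative Hessian eigenvalues on $\mathcal S$ be at most $-2\lambda<0$. On a fixed small compact neighborhood of $\mathcal S$, the Hessian has no eigenvalue in $[-\lambda,-\lambda/2]$. There, its spectral projection $\Pi(x)$ onto the eigenvalues below $-\lambda$ is nonzero and uniformly continuous. Within distance $r$ of $\mathcal S$, the remaining eigenvalues are at least $-o(1)$.

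Put $U_j=\|\Pi(w_j)\Delta z_j\|$. Call $j>n$ *regular* if both runs are confined at $j$ and $D_j\le\sqrt r$. Call it *aligned* if
$$U_j>0,\qquad\|\Delta z_j\|\le2U_j,\qquad\|\Delta v_j\|\le2U_j,\qquad y_j\le KU_j.$$
The constant $K$ is chosen below, before $r$. At an aligned time, $D_j\le(4+K)U_j$.

Let $k$ be regular and aligned. Put $T=(\log4)/\lambda$ and $t_j=q^{-1}\sum_{i=k}^{j-1}\eta_i$. Let $k^+$ be the first $j>k$ that is not regular or has $t_j\ge T$. It is almost surely finite by Lemma A.1(a), and $t_{k^+}\le T+1$.

**Claim.** *With $\mathbb P_k$-probability at least $1-C\eta_n/r^2$, either some run is not confined at $k^+$, or $k^+$ is regular and aligned with $U_{k^+}\ge3U_k$.*

**Step 1: fluctuations in a block.** Put $Y_i=1+\|g_i\|+\|g_i'\|$. For $k\le i<k^+$, (4), (5) and Lemma B.1 give
$$\mathbb E_iY_i^2\le C_0^2,\qquad\|J_i\|\le C\eta_iY_iD_i,\qquad D_{i+1}\le(1+C_1\eta_iY_i)D_i.$$
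Set $\Lambda=\exp\big(C_1(C_0(T+1)+1)\big)$. Let $X_i$ be any of
$$Y_i,\qquad g_i,\qquad\mathbf 1_{\{D_i\le\Lambda D_k\}}\frac{J_i}{\eta_iD_k}.$$
Each has conditional second moment at most $C$, and $\sum_{k\le i<k^+}\eta_i^2\le(T+1)\eta_n$. By Doob's inequality, outside an event of probability at most $C\eta_n/r^2$, all three satisfy
$$\max_{k<j\le k^+}\Big\|\sum_{i=k}^{j-1}\eta_i(X_i-\mathbb E_iX_i)\Big\|\le r.\tag{14}$$
We work on this event, with $k\le i<k^+$ and $k\le j\le k^+$.

The first bound in (14) gives $\sum_i\eta_iY_i\le C_0(T+1)+1$. Thus $D_j\le\Lambda D_k$, and all the indicators equal one.

By (3), $\mathbb E_ig_i$ and $\mathbb E_ig_i'$ are $\mathcal O(r)$. The second bound then gives $\|z_j-z_k\|=\mathcal O(r)$. By (2), the quantities $\eta_i\|g_i\|$, $\|v_j\|$ and $\|w_j-w_k\|$ are also $\mathcal O(r)$.

**Step 2: linearization.** Let $H=\nabla^2f(w_k)$. During the block, both runs stay within $\mathcal O(\sqrt r)$ of $w_k$. Lemma B.1 therefore gives
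$$\mathbb E_iJ_i=\eta_i\big(H\Delta x_i+o(D_k)\big).$$
With the third bound in (14) and $\eta_i\le r$, this gives $J_i=o(D_k)$. By (5),
$$\|\Delta v_j\|\le\theta^{j-k}\|\Delta v_k\|+o(D_k).\tag{15}$$
Hence $\sum_i\eta_i\|\Delta x_i-\Delta z_i\|=o(D_k)$. Summing (5) and using (14) again,
$$\Delta z_j=\Delta z_k-\sum_{i=k}^{j-1}\frac{\eta_i}qH\Delta z_i+o(D_k).$$
The sequence $e^{-t_jH}\Delta z_k$ satisfies the same relation, because $\sum_i\eta_i^2=\mathcal O(r)$. The discrete Gronwall inequality yields
$$\Delta z_j=e^{-t_jH}\Delta z_k+o(U_k).\tag{16}$$
Since $\Pi(w_j)=\Pi(w_k)+o(1)$,
$$U_j\ge(e^{\lambda t_j}-o(1))U_k,\qquad\|(I-\Pi(w_j))\Delta z_j\|\le(2+o(1))U_k.\tag{17}$$
Lemma B.1, (15) and (16) also give, for small $r$,
$$y_j-y_k\le C\sum_i\eta_iY_i\|\Delta x_i\|\le C_2U_k,$$
where $C_2$ does not depend on $K$. We require $K\ge C_2$.

**Step 3: proof of the claim.** If $k^+$ is regular, then $t_{k^+}\ge T$. For small $r$, (15), (17) and the bound on $y_j$ show that $U_{k^+}\ge3U_k$ and that $k^+$ is aligned.

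It remains to exclude the case where both runs are confined at $j=k^+$ but $D_j>\sqrt r$. In that case $\nabla f(w_j)$, $\nabla f(w_j')$ and $\Delta v_j$ are $\mathcal O(r)$. Also $\|\Delta w_j\|=\mathcal O(\sqrt r)$, so
$$\nabla^2f(w_j)\Delta w_j=\nabla f(w_j)-\nabla f(w_j')+o(D_j).$$
It follows that
$$U_j\le\lambda^{-1}\|\nabla^2f(w_j)\Delta w_j\|+\|\Delta v_j\|/q\le Cr+o(D_j)=o(D_j).$$
But (17) gives $D_j\le\Lambda D_k\le CU_j$. This is a contradiction for small $r$, and the claim follows.

**Step 4: iteration.** Apply Lemma B.2 with $H=\nabla^2f(w_n)$ and an eigenvector $e$ in the range of $\Pi(w_n)$. Intersect its event with $\{Y_n\le C_3\}$, where $C_3$ is chosen by Markov's inequality to leave probability at least $c_0/2$.

On this event $\Pi(w_{n+1})=\Pi(w_n)+o(1)$. By (6) and Lemma B.1,
$$U_{n+1}\ge\tfrac12\|\Delta z_{n+1}\|\ge c\eta_n\mu_n\ge cN^{-4},\qquad y_{n+1}\le CC_3U_{n+1},\qquad D_{n+1}=\mathcal O(r).$$
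We also require $K\ge CC_3$. Then $n+1$ is aligned, and it is regular unless some run is not confined there.

Apply the claim up to $L=\lceil5\log N\rceil$ times. For large $N$ there cannot be $L$ successive triplings, because $3^LcN^{-4}>1$ while $U_j\le1$ at regular times.

Write $C'=C/r^2$ for the constant in the claim, and put $C_\dagger=12C'$. With probability at least
$$\tfrac12c_0(1-C'\eta_n)^L\ge\tfrac12c_0N^{-C_\dagger\eta_n},$$
some run fails to be confined within these blocks. Up to that time, the original stepsizes sum to at most $1+L(T+1)$. By Lemma B.1, the reflected ones sum to at most three times as much. Now use (8). □

## D Time Spent Near Saddles

Call a deterministic increasing sequence of integers $N_k\ge2^k$ *admissible* if
$$\limsup_k\frac{\log(1/\mu_{N_k})}{\log N_k}\le1.$$
Under (R) such a sequence exists. Otherwise $\mu_n\le n^{-\alpha}$ eventually for some $\alpha>1$, and (R) fails for $\kappa\in(1/\alpha,1)$.

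For $B\subset\mathbb R^d$, put $\Theta_N(B)=\sum_{n\le N}\eta_n\mathbf 1_{\{w_n\in B\}}$.

**Lemma D.1.** *The following hold as $N\to\infty$ along an admissible sequence. The balls and exponents are deterministic.*

*(a) For $\delta>0$, almost surely on $\mathcal B$, $\Theta_N(\{\|\nabla f\|\ge\delta\})=\mathcal O(\log^3N)$.*

*(b) Each strict saddle is the center of an open ball $B$ such that, almost surely on $\mathcal B\cap\{\eta_\infty=0\}$, $\Theta_N(B)=\mathcal O(N^\gamma)$ for every $\gamma>0$.*

*(c) For each strict saddle $x^*\in\mathcal I$ and $\underline\eta>0$, there are an open ball $B$ about $x^*$ and $\gamma<1$ such that, almost surely on $\mathcal B\cap\{\eta_\infty\ge\underline\eta\}$, $\Theta_N(B)=\mathcal O(N^\gamma)$.*

*Proof.* Since $\sum_k(\log N_k)^{-2}<\infty$, Markov's inequality and Borel–Cantelli turn an expectation bound into an almost sure bound along $(N_k)$, at the cost of a factor $\log^2N$. Part (a) follows from Lemma A.2, because $h_n-\nabla f(w_n)\to0$ almost surely on $\mathcal B$.

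For (b), apply Lemma C.2 to $\mathcal S=\{x^*\}$, where $x^*$ is the given saddle, and put $\pi_N=cN^{-C_\dagger\bar\eta}$. For (c), apply Lemma C.1 and put $\pi_N=c\mu_N^\kappa$. In both cases let $B$ have radius $r/2$.

Fix $R$, and fix $n_0$ with $\mu_{n_0}\le r$. Let $\zeta$ be the minimum of $\zeta_R$ and the first $j\ge n_0$ with $\|v_j\|>qr/8$ or $\eta_j\notin\mathcal W_j$.

**Step 1: trials.** A trial starts at the first time $n\in[n_0,N]$, not before the end of the previous trial, with $n<\zeta$ and $w_n\in B$. It ends at the first $j>n$ at which the run is not confined or $\sum_{i=n}^{j-1}\eta_i>C_*\log N$. It *succeeds* if the run is not confined at $j$.

Let $Q$ be the number of trials. By the relevant escape lemma, the expected number of successes is at least $\pi_N\mathbb EQ$. The stepsizes in each trial sum to at most $C_*\log N+\eta_1$.

**Step 2: successes cost energy.** Every trial except possibly the last ends by time $N$ and before $\zeta$. If such a trial succeeds, $w$ moves by at least $r/2$, so $z$ moves by at least $r/4$.

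Let $I_l$ be the set of steps $i<\min\{N,\zeta\}$ in trial $l$. These sets are disjoint, and the event $\{i\in I_l\}$ is determined before iteration $i$. Split $g_i=h_i+(g_i-h_i)$. Apply Cauchy–Schwarz to the first part and martingale orthogonality to the second. By Lemma A.2,
$$\mathbb E\sum_l\Big\|\sum_{i\in I_l}\eta_ig_i\Big\|^2\le C\,\mathbb E\sum_{i\le N,\ i<\zeta_R}\big((\log N)\,\eta_i\|h_i\|^2+\eta_i^2\|g_i\|^2\big)\le C\log^2N.$$
Together with (2), this gives $\pi_N\mathbb EQ\le1+C\log^2N$, where $C$ may now depend on $r$ and $R$.

**Step 3: conclusion.** On $\{\zeta=\infty\}$, every visit to $B$ during $[n_0,N]$ belongs to a trial. Hence $\Theta_N(B)=\mathcal O(\pi_N^{-1}\log^5N)$ almost surely on this event.

By Lemma A.1, the countable union of these events over $R$ and $n_0$ almost surely covers the event in (b), respectively (c). For (b), let $\bar\eta\to0$ along a sequence, noting that $r$ does not depend on $\bar\eta$. For (c), admissibility allows any $\gamma\in(\kappa,1)$. □

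## E Proofs of Theorems 3.1 and 3.3

*Proof of Theorem 3.1.* We start with (ii). Fix an admissible sequence, and let $N$ run along it. Write $\mathcal S_r=\{x:\operatorname{dist}(x,\mathcal S)\le r\}$ and
$$\Omega_r=\{\limsup_n\operatorname{dist}(w_n,\mathcal S)<r\}\subset\mathcal B.$$
We show that $\Omega_r$ is null for small $r$.

**Case 1: $\eta_\infty>0$.** For small $r$, every point of the compact set $\mathcal I\cap\mathcal S_r$ is a strict saddle. Fix $\underline\eta>0$ and cover this set by finitely many balls from Lemma D.1(c).

By Lemma A.1(d), almost surely on $\Omega_r\cap\{\eta_\infty\ge\underline\eta\}$, the iterates eventually stay in the union of these balls. This would give $\underline\eta N=\mathcal O(N^\gamma)$ with $\gamma<1$. So the event is null. Take the union over $\underline\eta=1,\frac12,\frac13,\dots$

**Case 2: $\eta_\infty=0$ and $\epsilon<\frac12$.** Cover $\mathcal S$ by finitely many balls from Lemma D.1(b). For small $r$ they cover $\mathcal S_r$. Almost surely on $\Omega_r\cap\{\eta_\infty=0\}$, we then have $\sum_{n\le N}\eta_n=\mathcal O(N^\gamma)$ for every $\gamma>0$. By Lemma A.1(a), this sum is at least a positive multiple of $N^{1-p}$. So the event is null.

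**Case 3: $\eta_\infty=0$ and $\mathcal S$ is gapped.** Use the radius of Lemma C.2 for $\mathcal S$, with $\bar\eta=\min\{r,1/(2C_\dagger)\}$. By Lemma A.1, almost surely on $\Omega_r\cap\{\eta_\infty=0\}$ the run is eventually confined. Fix $n_0$ with $\mu_{n_0}\le r$, and let $G$ be the event that the run is confined at all $j\ge n_0$. It suffices to show $\mathbb P(G)=0$.

If the run is confined at $N$ and $\eta_N\le1/\log N$, Lemma C.2 gives $\mathbb P_N(G)\le1-ce^{-C_\dagger}$. By Lévy's zero–one law, $\mathbb P_N(G)\to1$ almost surely on $G$. Hence, almost surely on $G$, we have $\eta_N>1/\log N$ for all large $N$ in the sequence.

For fixed $N$, let $E_n^N$ be the event that the run is confined at $n_0,\dots,n$ and $\eta_n>1/\log N$. Put $L=\lceil C_*\log^2N\rceil$. The stepsizes are nonincreasing, so $E_{n+L}^N$ implies $E_n^N$ and excludes $\mathrm{Esc}_n(C_*\log N)$. For $n_0\le n\le N$, Lemma C.2 therefore gives
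$$\mathbb P(E_{n+L}^N)\le(1-cN^{-1/2})\,\mathbb P(E_n^N).$$
Thus $\mathbb P(E_N^N)\le(1-cN^{-1/2})^{\lfloor(N-n_0)/L\rfloor}\to0$. Fatou's lemma gives $\mathbb P(G)\le\liminf\mathbb P(E_N^N)=0$.

Taking the smallest of the radii used proves (ii).

For (i), apply (ii) to each strict saddle $x^*$ to obtain a radius $r(x^*)$. Countably many of the corresponding open balls cover all strict saddles. If $w_n$ converges to a point of one such ball, then $\limsup_n\|w_n-x^*\|<r(x^*)$, which is a null event. □

*Proof of Theorem 3.3.* The sequence $N_k=2^k$ is admissible. Since $\Theta_N$ is nondecreasing, Lemma D.1 holds along all integers. It suffices to treat rational $\delta$ and the event $\{\sup_n\|w_n\|\le R\}$ for an integer $R$. The set
$$\mathcal K=\{x:\|x\|\le R,\text{ and }\|\nabla f(x)\|\ge\delta\text{ or }\lambda_{\min}(\nabla^2f(x))\le-\delta\}$$
is compact, and its critical points are strict saddles.

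For the event $\{\eta_\infty=0\}$, cover these critical points by finitely many balls from Lemma D.1(b). On the rest of $\mathcal K$, the gradient norm is bounded below, so Lemma D.1(a) applies. Hence $\Theta_N(\mathcal K)=\mathcal O(N^\gamma)$ for every $\gamma>0$. By Lemma A.1(a), the number of visits to $\mathcal K$ is at most $\Theta_N(\mathcal K)/\eta_N=\mathcal O(N^{p+\gamma})$.

For the event $\{\eta_\infty\ge1/i\}$ with $i$ a positive integer, cover $\mathcal K\cap\mathcal I$ by finitely many balls from Lemma D.1(c). These balls are visited $\mathcal O(N^\gamma)$ times for some $\gamma<1$. The rest of $\mathcal K$ is compact and disjoint from $\mathcal I$, so by Lemma A.1(d) it is visited finitely often. □

## F Proof of Theorem 3.4

*Proof.* Fix $\kappa\in(0,1)$ with $\sum_n\mu_n^\kappa<\infty$. Then also $\sum_n\mu_n^2<\infty$. For a unit vector $e$ and numbers $\alpha>0$ and $\pi\in(0,1)$, define
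$$F(x,0)=\frac\alpha2\|x\|^2,\qquad F(x,1)=-\frac\alpha\pi\langle e,x\rangle^2,\qquad\mathbb P(\xi=1)=\pi.$$
Then $\nabla^2f=(1-\pi)\alpha I-2\alpha ee^\top$, so $0$ is a strict saddle with invertible Hessian. We analyze these quadratics first and truncate them at the end. Put $W_n^2=\|z_n\|^2+\|v_n\|^2$. Constants below do not depend on $\pi$.

**Step 1: the run with $\xi\equiv0$.** Its estimator is
$$g_n^0=\frac{\alpha d}m\sum_i\big(\langle x_n,u_{i,n}\rangle+\mu_n/2\big)u_{i,n},$$
which has conditional mean $\alpha x_n$. With $t=\alpha\eta_n$, (2) gives
$$\mathbb E_nW_{n+1}^2\le(1-2t)\|z_n\|^2+\theta^2\|v_n\|^2+Ct\|v_n\|W_n+Ct^2(W_n^2+\mu_n^2),$$
where $C$ depends only on $d$ and $\theta$. Use $\theta^2\le1-q$ and $Ct\|v_n\|W_n\le\frac q2\|v_n\|^2+C't^2W_n^2$. Fixing $\alpha$ so that $\alpha\eta_1$ is small enough, we get
$$\mathbb E_nW_{n+1}^2\le(1-\alpha\eta_n)W_n^2+C\mu_n^2.\tag{18}$$

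Summing expectations shows that $\sum_n\eta_nW_n^2<\infty$ almost surely. Hence $\sum_n\eta_n\|g_n^0\|^2<\infty$. The last sum is at least $a\int_b^{s_\infty}s^{-p}\,ds$, and $p\le1$. Therefore $s_\infty<\infty$, $\eta_\infty>0$ and $W_n\to0$ almost surely.

Choose $\bar s$ so that $s_\infty\le\bar s$ with probability at least $1-\delta$ in this run. Put $\underline\eta=a(\bar s+1)^{-p}$.

**Step 2: adding the rare sample.** In the actual run, let $g_n^0$ be the expression above evaluated at the current state. Then $g_n=g_n^0$ except with probability at most $m\pi$. In all cases $\|g_n-g_n^0\|\le C(W_n+\mu_n)/\pi$. Thus
$$\mathbb E_n\|g_n-g_n^0\|^\kappa\le C\pi^{1-\kappa}(W_n^\kappa+\mu_n^\kappa).$$
Use (18), Jensen's inequality and subadditivity of $t\mapsto t^\kappa$. When $\eta_n\ge\underline\eta$,
$$\mathbb E_nW_{n+1}^\kappa\le\big[(1-\alpha\underline\eta)^{\kappa/2}+C\pi^{1-\kappa}\big]W_n^\kappa+C\mu_n^\kappa,\qquad\mathbb E_n\|g_n\|^\kappa\le C(W_n^\kappa+\mu_n^\kappa).$$
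There is $\pi_0\in(0,1)$ such that the bracket is at most a fixed number below one for all $\pi\le\pi_0$.

Given $N$, let $\tau$ be the first $n\ge N$ with $s_n>\bar s+1$. Summing the last two inequalities gives
$$\mathbb E_N\sum_{N\le n<\tau}\big(W_n^\kappa+\|g_n\|^\kappa\big)\le C_4\Big(W_N^\kappa+\sum_{n\ge N}\mu_n^\kappa\Big),\tag{19}$$
with $C_4$ independent of $N$ and of $\pi\le\pi_0$.

**Step 3: choosing $N$ and $\pi$.** By Step 1, we can choose $N$ so that, in the run with $\xi\equiv0$, the following holds with probability at least $1-2\delta$: $s_N\le\bar s$ and the right side of (19) is at most $\delta$.

Take $\pi=\min\{\pi_0,\delta/(mN)\}$. With shared directions, the actual run agrees with that run up to time $N$ with probability at least $1-\delta$. By Markov's inequality, with probability at least $1-4\delta$, we have $s_N\le\bar s$ and the sum on the left of (19) is below one.

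On this event $\sum_{N\le n<\tau}\|g_n\|^2<1$, which forces $\tau=\infty$. Hence $W_n\to0$ and $w_n\to0$.

**Step 4: truncation.** Choose $R$ so that, with probability at least $1-5\delta$, the run converges to zero and all queried points have norm at most $R$. Multiply both sample functions by a smooth compactly supported function equal to one on that ball. The run is unchanged on this event. Replacing $\delta$ by $\delta/5$ proves the first assertion.

On quadratics, central differences give the estimators above with every $\mu_n$ term deleted. The same proof therefore applies to them for every schedule. □
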